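\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,dsfont}
\newcommand{\N}{{\mathds N}}
\newcommand{\R}{{\mathds R}}
\newcommand{\Z}{{\mathds Z}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\begin{document}
\title[Exact LIL for $U$-Statistics]{The Exact Law of the Iterated Logarithm for $U$-Statistics of Absolutely Regular Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dehling and Wendler bounded degenerate bivariate $U$-statistics of mixing data almost surely and deduced a law of the iterated logarithm in the nondegenerate case. For absolutely regular data, we prove the exact functional law for degenerate $U$-statistics of every order. The kernel is only assumed to be measurable with uniform $(2+\delta)$-moments. The mixing condition is $\sum k^{2/\delta}\beta(k)<\infty$, as for partial sums, and we show that it cannot be weakened for any order. For slower mixing we obtain a strong law with the optimal exponent.
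\end{abstract}
\maketitle

\section{Introduction}

A law of the iterated logarithm (LIL) describes the almost sure (a.s.) fluctuations of a sequence of random variables $(T_n)_{n\ge1}$. In its classical form it asserts that, for both signs,
\begin{equation}\label{lil}
\limsup_{n\to\infty}\frac{\pm T_n}{\sqrt{2\Var(T_n)\log\log\Var(T_n)}}=1\quad\text{a.s.}
\end{equation}
For sums of i.i.d.\ variables with finite variance, Strassen (1964 \cite{stra}) found the functional version, which identifies all limit points of the rescaled paths. Philipp \& Stout (1975 \cite{phst}) carried it over to many weakly dependent sequences. Rio (1995 \cite{rio}) proved it for strongly mixing sequences with $(2+\delta)$-moments under the condition $\sum k^{2/\delta}\alpha(k)<\infty$. By examples of Doukhan, Massart \& Rio (1994 \cite{dmr}), the exponent $2/\delta$ is optimal.

Our aim is a result of the same precision for $U$-statistics. Let $(X_i)_{i\in\Z}$ be a stationary process with values in a Polish space $S$ and marginal law $\mu$. A kernel of order $m\ge1$ is a symmetric measurable function $h:S^m\to\R$, and we write
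\[
Q_n(h)=\sum_{1\le i_1<\dots<i_m\le n}h(X_{i_1},\dots,X_{i_m}),\qquad U_n(h)=\binom nm^{-1}Q_n(h).
\]

\begin{example}\label{pairs}
If $h(x,y)=\one_{\{\operatorname{dist}(x,y)\le\epsilon\}}$, then $Q_n(h)$ counts the close pairs in the sample. We return to this discontinuous kernel in Section 3.
\end{example}

Dependence will be measured by the coefficients of absolute regularity. For $k\ge1$, $\beta(k)$ is half the total variation norm of the difference between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. We put $\beta(0)=1$. Throughout the paper, $\delta>0$ is fixed and
\[
p=2+\delta,\qquad s=\frac{2+\delta}{\delta},\qquad\text{so that}\quad \frac1s+\frac2p=1 .
\]
For a function on $S^d$, $\|\cdot\|_r$ denotes the norm of $L^r(\mu^d)$.

\begin{definition}
Let $(X_i^{(c)})_{i\in\Z}$, $c\in\N$, be independent copies of the process. Let $\cP_m$ be the set of laws of the vectors $(X^{(c_1)}_{i_1},\dots,X^{(c_m)}_{i_m})$ with distinct pairs $(c_j,i_j)$. A kernel $h$ has uniform $p$-moments if
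\[
[h]_p:=\sup_{P\in\cP_m}\|h\|_{L^p(P)}<\infty .
\]
It is degenerate if $\int h(\cdot,y)\,\mu(dy)=0$ almost everywhere under each law in $\cP_{m-1}$.
\end{definition}

For $m=2$ this is the usual moment assumption, as in \cite{dewe}. If $h$ has uniform $p$-moments, then so have the degenerate kernels
\[
h_d(x_1,\dots,x_d)=\int h\,d\big((\delta_{x_1}-\mu)\otimes\dots\otimes(\delta_{x_d}-\mu)\otimes\mu^{m-d}\big),
\]
and with $\theta=\int h\,d\mu^m$ we have Hoeffding's decomposition
\begin{equation}\label{hoef}
U_n(h)=\theta+\sum_{d=1}^m\binom md U_n(h_d).
\end{equation}
The problem is thereby reduced to degenerate kernels.

For independent data, the degenerate LIL goes back to Dehling, Denker \& Philipp (1986 \cite{ddp}) and Dehling (1989 \cite{dehl}). Arcones \& Gin\'e (1995 \cite{argi}) proved it for square integrable kernels of any order. Gin\'e, Kwapie\'n, Lata{\l}a \& Zinn (2001 \cite{gklz}) and Adamczak \& Lata{\l}a (2008 \cite{adla}) found necessary and sufficient conditions for its bounded form.

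Much less is known under dependence. Kanagawa \& Yoshihara (1994 \cite{kayo}) treated bivariate kernels with rapidly decreasing eigenvalues. For a general degenerate bivariate kernel with uniform $p$-moments, Dehling \& Wendler (2010 \cite{dewe}) showed that
\begin{equation}\label{dw}
\sum_{k\le n}k\beta^{1/s}(k)=O(n^\tau)\quad\Longrightarrow\quad Q_n(h)=o\big(n^{1+\tau/2}\log^{3/2}n\,\log\log n\big)\ \text{ a.s.}
\end{equation}
For $\tau<1$ they deduced \eqref{lil} for nondegenerate $U$-statistics. Strong laws with polynomial rates for $m=2$ are due to Dehling \& Sharipov (2009 \cite{desh}) and Giraudo (2023 \cite{gir1}). For arbitrary $m$, Giraudo (2026 \cite{gir2}) proved functional central limit theorems in the nondegenerate case, assuming among other things $\sum k\beta(k)<\infty$. He uses a maximal inequality for bounded degenerate kernels, which gives the order $n^{m/2}\log n$ in $L^2$ when $\sum k^{m-1}\beta(k)<\infty$.

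We determine the exact order of $Q_n(h)$ and its limit points, with no assumption on eigenvalues or continuity. Our mixing condition is
\begin{equation}\label{mix}
\sum_{k=1}^\infty k^{b-1}\beta(k)<\infty ,
\end{equation}
where $0<b\le s$. The case $b=s$ is $\sum k^{2/\delta}\beta(k)<\infty$. In this case Lemma \ref{weights} below shows that
\[
\Gamma(f,g)=\sum_{k\in\Z}\Cov\big(f(X_0),g(X_k)\big)
\]
is a bounded bilinear form on $L^p(\mu)$. It is positive semidefinite, and it determines the limit set as follows.

\begin{definition}
Let $(\cH,\langle\cdot,\cdot\rangle)$ be the Hilbert space obtained from $(L^p(\mu),\Gamma)$ by factoring out the null space and completing. For $v\in\cH$, define $v^*\in L^{p/(p-1)}(\mu)$ by $\langle f,v\rangle=\int fv^*d\mu$ for all $f\in L^p(\mu)$. Put
\begin{align*}
\Lambda_h(v)&=\int h(x_1,\dots,x_m)\,v^*(x_1)\cdots v^*(x_m)\,d\mu^m,\\
\cK(h)&=\Big\{t\mapsto\Lambda_h\Big(\int_0^tv(x)\,dx\Big):\ v\in L^2([0,1],\cH),\ \int_0^1\|v(x)\|^2dx\le1\Big\}.
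\end{align*}
\end{definition}

\begin{example}
For independent observations, $\cH$ is the space of centered functions in $L^2(\mu)$ and $v^*=v$. The values of $\Lambda_h$ on the unit ball then form the limit set of \cite{argi}.
\end{example}

\section{Main Results}

\begin{theorem}\label{theo1}
Let $h$ be a degenerate kernel of order $m$ with uniform $(2+\delta)$-moments, and assume that $\sum_k k^{2/\delta}\beta(k)<\infty$. Then a.s.\ the sequence of functions
\[
\zeta_n^h(t)=\frac{m!\,Q_{\lfloor nt\rfloor}(h)}{(2n\log\log n)^{m/2}},\qquad 0\le t\le1,
\]
is relatively compact in the supremum norm, and its set of limit points is $\cK(h)$. In particular,
\[
\limsup_{n\to\infty}\Big(\frac{n}{2\log\log n}\Big)^{m/2}U_n(h)=\max_{\|v\|\le1}\Lambda_h(v)\quad\text{a.s.},
\]
and the lower limit is the corresponding minimum.
\end{theorem}

\begin{theorem}\label{theo2}
Let $h$ be as in Theorem \ref{theo1}, and assume \eqref{mix} for some $0<b<s$. Then
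\[
Q_n(h)=o(n^{m\gamma})\quad\text{a.s.},\qquad\text{where}\quad\gamma=\frac{p+b}{p(b+1)} .
\]
\end{theorem}

\noindent\textbf{Remark. }The two theorems improve \eqref{dw} for every $\tau\in[0,2)$. The hypothesis of \eqref{dw} implies $\beta(k)=O(k^{-s(2-\tau)})$. If $\tau<1$, Theorem \ref{theo1} applies and gives the order $n\log\log n$ with the exact constant. If $1\le\tau<2$, Theorem \ref{theo2} applies to every $b<s(2-\tau)$. Since $2\gamma\le2-b/s$, it gives at least $Q_n(h)=o(n^{\tau+\epsilon})$ for all $\epsilon>0$.

For $m=1$, both theorems are due to Rio \cite{rio,rio2}. For $m=2$, Giraudo \cite[Theorem 1.6]{gir1} obtains $o(n^{2\gamma})$ under weaker moment assumptions, provided that $\sum k^a\beta(k)<\infty$ for some $a>2(1-\gamma)/(2\gamma-1)$. Our exponent $b-1=p(1-\gamma)/(p\gamma-1)-1$ is smaller by more than one.

\begin{theorem}\label{theo3}
Let $h$ be a kernel of order $m$ with uniform $(2+\delta)$-moments, and assume that $\sum_kk^{2/\delta}\beta(k)<\infty$.
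\begin{enumerate}
\item Let $1\le d\le m$, and suppose that for $1\le j<d$ the kernel $h_j$ vanishes almost everywhere under each law in $\cP_j$. Then a.s.\ the limit points of $(n/(2\log\log n))^{d/2}(U_n(h)-\theta)$ form the interval $\big\{\binom md\Lambda_{h_d}(v):\|v\|\le1\big\}$.
\item If $\sigma^2:=\Gamma(h_1,h_1)>0$, then \eqref{lil} holds for $T_n=Q_n(h)-\binom nm\theta$.
\end{enumerate}
\end{theorem}

Part (2) contains the absolutely regular case of \cite[Theorem 2]{dewe}. Our last result shows that the series condition of Theorem \ref{theo1} and the exponent of Theorem \ref{theo2} are optimal.

\begin{theorem}\label{theo4}
Let $m\ge1$. In each of the following cases there are a stationary process and a degenerate kernel $h$ of order $m$ with uniform $(2+\delta)$-moments that have the stated properties.
\begin{enumerate}
\item Given $a_k\downarrow0$ with $\sum k^{2/\delta}a_k=\infty$, we have $\beta(k)=O(a_k)$ and, with positive probability, $\limsup_n|Q_n(h)|/(n\log\log n)^{m/2}=\infty$.
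\item Given $0<b<s$, we have \eqref{mix} and, with positive probability, $\limsup_n|Q_n(h)|/(n/\log^2n)^{m\gamma}>0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark. }Under continuity conditions on $h$, Dehling and Wendler also treat strongly mixing sequences and functionals of absolutely regular sequences. We do not improve those two cases. For measurable kernels, strong mixing is not enough. Let the coordinates of $X_i\in\R^\N$ be independent stationary standard Gaussian sequences with correlations $2^{-|k|}$, so that $\alpha(k)\le2^{-k}$. The indicator $h(x,y)$ of $\{\liminf_J J^{-1}\sum_{j\le J}x_jy_j>0\}$ is then degenerate, but $U_n(h)=1$ a.s.

\section{An application to testing uniformity}

Uniformity of data on the circle $\R/\Z$ can be tested with the pair count of Example \ref{pairs}. Let $0<\epsilon<1/2$ and let $\mu$ be the uniform law. Then $\theta=2\epsilon$, $h_1=0$, and $h_2=h-2\epsilon$ has the eigenvalues
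\[
\lambda_k=\frac{\sin(2\pi k\epsilon)}{\pi k},\qquad k\in\Z\setminus\{0\}.
\]
They change sign and are not absolutely summable. As $h$ is bounded, Theorem \ref{theo1} applies whenever $\beta(k)=O(k^{-a})$ for some $a>1$.

For an explicit case, take the stationary random walk $X_{i+1}=X_i+\eta_{i+1}$, whose i.i.d.\ steps have a density bounded away from zero. Then $\beta(k)$ decays geometrically. With $\psi_k=Ee^{2\pi{\rm i}k\eta_1}$, summing a geometric series gives
\[
\Gamma(f,f)=\sum_{k\ne0}c_k|\hat f(k)|^2,\qquad c_k=\frac{1-|\psi_k|^2}{|1-\psi_k|^2}.
\]
Thus $v^*$ has the Fourier coefficients $c_k\hat v(k)$, and $\Lambda_{h_2}(v)=\sum_{k\neq0}\lambda_kc_k^2|\hat v(k)|^2$. We conclude that
\[
\limsup_{n\to\infty}\frac{Q_n(h)-\epsilon n(n-1)}{n\log\log n}=\max_{k\ge1}\ \frac{\sin(2\pi k\epsilon)}{\pi k}\cdot\frac{1-|\psi_k|^2}{|1-\psi_k|^2}\quad\text{a.s.}
\]

\section{Preliminary results}

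In this section \eqref{mix} holds for some $0<b\le s$. Since $\beta$ is nonincreasing,
\begin{equation}\label{dyad}
\sum_l2^{lb}\beta(2^l)<\infty\qquad\text{and}\qquad\beta(k)=o(k^{-b}).
\end{equation}
The letter $C$ denotes constants that depend only on the order of the kernel, on $p$, $b$ and on the mixing coefficients. We write $[n]=\{1,\dots,n\}$.

For $k\ge1$, let $P_k$ be the law of $(X_0,X_k)$ and $\nu_k=P_k-\mu^2$. The measure $|\nu_k|$ is dominated by $P_k+\mu^2$ and has mass at most $2\beta(k)$. We begin with a form of Delyon's covariance inequality; see Viennet \cite{vien}.

\begin{lemma}\label{weights}
There are functions $\omega_k:S\to[0,1]$, $k\ge0$, with $\int\omega_kd\mu\le\beta(k)$ and
\[
|\Cov(f(X_0),g(X_k))|\le2\int\max(f^2,g^2)\,\omega_k\,d\mu\qquad(f,g\in L^2(\mu)).
\]
If $w_q=\sum_{k<q}\omega_k$ and $J$ is an interval of at most $q$ integers, then
\begin{equation}\label{var}
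\Var\Big(\sum_{i\in J}f(X_i)\Big)\le4q\int f^2w_q\,d\mu,\qquad\|w_q\|_s^s\le s\sum_{k<q}(k+1)^{s-1}\beta(k).
\end{equation}
\end{lemma}

\begin{proof}
Put $\omega_0=1$. For $k\ge1$, let $4\omega_k$ be the $\mu$-density of the sum of the two marginals of $|\nu_k|$. Integrating $|f(x)g(y)|\le(f^2(x)+g^2(y))/2$ against $|\nu_k|$ gives the covariance bound, and the variance bound follows by summation. Finally, $w_{k+1}\le k+1$ implies $w_{k+1}^s-w_k^s\le s(k+1)^{s-1}\omega_k$.
\end{proof}

The next lemma is a product version of the covariance inequality of Yoshihara \cite{yosh}; see also Arcones \cite{arco}. For a family $t=(t_j)_{j\in G}$ of at least two integers, put
\[
\kappa(t)=\max_{j\in G}\ \min_{j'\in G\setminus\{j\}}|t_j-t_{j'}| .
\]

\begin{lemma}\label{cov}
Let $h$ be degenerate with uniform $p$-moments. Let $V_j=X^{(c_j)}_{t_j}$ for $j\in[2m]$, where the first $m$ pairs $(c_j,t_j)$ are distinct, and so are the last $m$. Let $\cG$ be a partition of $[2m]$ into groups of size at least two, such that $c_j\ne c_{j'}$ if $j$ and $j'$ belong to different groups. Then, with $t_G=(t_j)_{j\in G}$,
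\[
\big|Eh(V_1,\dots,V_m)h(V_{m+1},\dots,V_{2m})\big|\le C[h]_p^2\prod_{G\in\cG}\beta^{1/s}(\kappa(t_G)).
\]
\end{lemma}

\begin{proof}
Let $\lambda_G$ be the law of $(V_j)_{j\in G}$ and $k=\kappa(t_G)$. If $k=0$, put $\lambda_G'=0$. Otherwise choose $j\in G$ attaining the maximum, and let $\lambda'_G$ be the law obtained by replacing $V_j$ with an independent variable of law $\mu$. In the copy $c_j$, the coordinates before and after $t_j$ are at distance at least $k$ from $t_j$. We use the definition of $\beta(k)$ twice to separate these three pieces, and once more to rejoin the outer two. Hence in both cases $\lambda_G-\lambda'_G$ has total variation norm at most $6\beta(k)$.

Expand $\lambda=\bigotimes_G(\lambda_G-\lambda_G')$. Each nonzero term is, up to sign, a probability measure under which both halves of the vector have laws in $\cP_m$. So $h\otimes h$ has $L^{p/2}$-norm at most $[h]_p^2$ under it. If the term contains a factor $\lambda'_G$, then one coordinate is independent of all others, and the integral of $h\otimes h$ vanishes by degeneracy. The expectation in question therefore equals $\int h\otimes h\,d\lambda$. By H\"older's inequality its modulus is at most
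\[
|\lambda|(S^{2m})^{1/s}\Big(\int|h\otimes h|^{p/2}\,d\bigotimes_G(\lambda_G+\lambda_G')\Big)^{2/p},
\]
which proves the lemma.
\end{proof}

\begin{lemma}\label{count}
For $2\le g\le 2m$,
\[
\sum_{t\in[L]^g}\beta^{1/s}(\kappa(t))\le CL^{g-b/s}\log(2L).
\]
If $b=s$ and $g\ge4$, the sum is $o(L^{g-1})$.
\end{lemma}

\begin{proof}
Let $0\le k<2L$, and join $j$ and $j'$ if $|t_j-t_{j'}|\le k$. If $\kappa(t)\le k$, this graph has at most $g/2$ components. So there are at most $C(L(k+1))^{g/2}$ such $t$. Grouping the terms with $2^j\le\kappa(t)+1<2^{j+1}$, we bound the sum by
\[
CL^{g/2}\sum_{1\le2^j\le L}2^{jg/2}\beta^{1/s}(2^j-1).
\]
Both claims follow from \eqref{dyad}, because $b/s\le1\le g/2$.
\end{proof}

\begin{lemma}[Gin\'e, Lata{\l}a, Zinn {\cite[Proposition 2.4]{glz}}]\label{glz}
Let $V^j_a$, $j\in[d]$, be finitely many independent random elements and $r>2$. Write $E_I$ for integration over the elements with $j\in I$. For $a=(a_1,\dots,a_d)$, let $H_a\in L^r$ be a function of $(V^1_{a_1},\dots,V^d_{a_d})$ with $E_{\{j\}}H_a=0$ for all $j$. Then, with $C$ depending only on $d$,
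\[
\Big\|\sum_aH_a\Big\|_r\le C\sum_{I\subset[d]}r^{(d+|I|)/2}\Big(\sum_{a_I}E_I\Big(\sum_{a_{I^c}}E_{I^c}H_a^2\Big)^{r/2}\Big)^{1/r}.
\]
\end{lemma}

In \cite{glz} there is a maximum over $a_I$ under $E_I$, which we have bounded by the sum.

We shall work along a geometric sequence of sample sizes $n_l$. To each level $l\ge1$ we attach the numbers
\[
q=2^l,\qquad K=q^b,\qquad n_l=\lfloor qK\rfloor,\qquad M=K^{1/p},\qquad N=qM=(qK)^\gamma .
\]
Here $\gamma$ is as in Theorem \ref{theo2}, and $\gamma=1/2$ if $b=s$. The sample will be cut into at most $2K$ blocks of length $q$, and $M$ will be a truncation level. This balance between $q$ and $M$ corresponds to the one used for partial sums by Rio \cite{rio,rio2}. We also put
\[
\rho^2=qKN^{-2}\|w_q\|_s=q^{b/s-1}\|w_q\|_s .
\]
By \eqref{var}, $\rho^{2s}\le sq^{b-s}\sum_{k<q}(k+1)^{s-1}\beta(k)$. Hence
\begin{equation}\label{rho}
\sup_l\rho\le C,\qquad\text{and}\qquad\sum_l\rho^{2s}<\infty\ \text{ if }b<s .
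\end{equation}

\begin{definition}
A $d$-array at level $l$ consists of at most $2K$ disjoint intervals $J_1<J_2<\cdots$ in $[n_l]$ of length at most $q$, a colour in $[d]$ for each interval, and independent vectors $(Y_i)_{i\in J_a}$ distributed as $(X_i)_{i\in J_a}$. For $f\in L^p(\mu^d)$ we put
\begin{gather*}
\Delta^j_t=\sum_{i\le t\text{ of colour }j}(\delta_{Y_i}-\mu),\\
Z_t(f)=N^{-d}\int f\,d(\Delta^1_t\otimes\dots\otimes\Delta_t^d),\qquad Z^*(f)=\max_{t\le n_l}|Z_t(f)| .
\end{gather*}
For $d=0$, $f$ is a number and $Z_t(f)=f$.
\end{definition}

The function $f$ need not be symmetric or degenerate. Since different colours are independent, $Z_t(f)$ depends a.s.\ only on the $\mu^d$-class of $f$. For $I\subset[d]$ let
\[
f_I(x_I)=\Big(\int|f(x_I,x_{I^c})|^p\,\mu^{I^c}(dx_{I^c})\Big)^{1/p},\qquad\text{so that}\quad\|f_I\|_p=\|f\|_p .
\]
The main point of the next lemma is \eqref{lp}: with our choice of $q$, an array satisfies the same $L^p$-bound as independent observations.

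\begin{lemma}\label{mom}
For every $d$-array at level $l$, all $r\ge p$ and all nonempty $I\subset[d]$,
\begin{align}
\|Z^*(f)\|_r&\le C\sum_{I'\subset[d]}r^{(d+|I'|)/2}\rho^{d-|I'|}M^{(p/r-1)|I'|}\|f_{I'}\|_r,\label{lr}\\
\|Z^*(f)\|_p&\le C\|f\|_p,\label{lp}\\
EZ^*(f)&\le CM^{(p-1)|I|}\|f_I\|_1.\label{l1}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{lr} we may assume $f\in L^r(\mu^d)$. First fix $t$. Then $Z_t(f)=\sum_aH_a$, where $a_j$ runs over the intervals of colour $j$ and
\[
H_a=N^{-d}\int f\,d\bigotimes_{j\in[d]}\ \sum_{i\in J_{a_j},\,i\le t}(\delta_{Y_i}-\mu).
\]
Let $I\subset[d]$ be arbitrary. We use Minkowski's inequality in the coordinates in $I$. In the coordinates in $I^c$ we apply \eqref{var} successively, and then H\"older's inequality with exponents $p/2$ and $s$. This gives
\[
(E_{I^c}H_a^2)^{1/2}\le N^{-d}(4q\|w_q\|_s)^{|I^c|/2}\int f_I\,d\bigotimes_{j\in I}\sum_{i\in J_{a_j}}(\delta_{Y_i}+\mu).
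\]
The last integral has $L^r$-norm at most $(2q)^{|I|}\|f_I\|_r$. Each $a_j$ takes at most $2K$ values, and $K^{1/r}q/N=M^{p/r-1}$. So Lemma \ref{glz} yields \eqref{lr} with $Z_t(f)$ in place of $Z^*(f)$.

Along the right endpoints of $J_1,J_2,\dots$, the process $Z_t(f)$ is a martingale, and Doob's inequality controls the maximum over these points. Now let $J_a$ have colour $j$. Let $F_a(x)$ be the value at time $\min J_a$ of the statistic $Z$ formed from the other $d-1$ colours and the section of $f$ at $x_j=x$. It is independent of $(Y_i)_{i\in J_a}$. For $t\in J_a$, $Z_t(f)$ differs from its value just before $J_a$ by at most
\[
R_a=N^{-1}\sum_{i\in J_a}\Big|F_a(Y_i)-\int F_a\,d\mu\Big| .
\]
Moreover,
\[
\big\|\max_aR_a\big\|_r\le(2K)^{1/r}\,\frac{2q}N\,\max_a\Big(\int E|F_a(x)|^r\mu(dx)\Big)^{1/r}.
\]
Apply the fixed-time bound of order $d-1$ to $F_a(x)$ and integrate over $x$. The result is dominated by the terms with $j\in I'$ in \eqref{lr}. This proves \eqref{lr}. Taking $r=p$ and using \eqref{rho}, we get \eqref{lp}.

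For all $t$, $|\Delta_t^j|/N$ is dominated by the measure $N^{-1}\sum_{i\text{ of colour }j}(\delta_{Y_i}+\mu)$. Its expectation is at most $2(n_l/N)\mu\le2M^{p-1}\mu$. We use this for $j\in I$, and we apply \eqref{lp} to $f(x_I,\cdot)$ and the remaining colours. By independence, \eqref{l1} follows.
\end{proof}

We now combine the three bounds over all levels. The idea of truncating a kernel according to the norms of its sections comes from the independent case \cite{gklz,adla}. Put $r_l=2p\log(l+2)$.

\begin{lemma}\label{levels}
Let $d\ge1$ and $f\in L^p(\mu^d)$. For each $l$, let $W_l(f)$ be the average of $Z^*(f)$ over finitely many $d$-arrays at level $l$, all defined on one probability space. Then
\[
E\sup_l\,r_l^{-d/2}W_l(f)\le C\|f\|_p .
\]
If $b<s$, then moreover $W_l(f)\to0$ a.s.
\end{lemma}

\begin{proof}
$W_l$ is subadditive and satisfies the bounds of Lemma \ref{mom}. Assume $\|f\|_p=1$, and let $I$ range over the nonempty subsets of $[d]$. Put $r=r_l$ and $L=r^d$. At level $l$, partition $S^d$ into measurable sets $A_I$, $B$ and $G$ with
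\begin{gather*}
A_I\subset\{f_I>M^{|I|}\},\qquad B\subset\bigcup_I\{M^{|I|}/L<f_I\le M^{|I|}\},\\
G=\bigcap_I\{f_I\le M^{|I|}/L\}.
\end{gather*}

\emph{Large values.} Since $f_I$ depends only on $x_I$, we have $(f\one_{A_I})_I\le f_I\one_{\{f_I>M^{|I|}\}}$. As $M$ grows geometrically in $l$, \eqref{l1} gives
\begin{equation}\label{high}
\sum_lEW_l(f\one_{A_I})\le C\int f_I\sum_lM^{(p-1)|I|}\one_{\{M^{|I|}<f_I\}}\,d\mu^I\le C\int f_I^p\,d\mu^I=C.
\end{equation}

\emph{Intermediate values.} By \eqref{lp},
\[
E\sup_l\big(r_l^{-d/2}W_l(f\one_B)\big)^p\le C\sum_I\int f_I^p\sum_lr_l^{-dp/2}\one_{\{M^{|I|}/L<f_I\le M^{|I|}\}}\,d\mu^I .
\]
Fix $I$ and $x_I$, and let $l_0$ be the first level that contributes to the inner sum. Every contributing $l$ satisfies $l-l_0\le C\log r_l$. As $\log r_l=o(l)$, this implies $l\le2l_0+C$, and then $l-l_0\le C\log r_{l_0}$. The inner sum is therefore at most $Cr_{l_0}^{-dp/2}\log r_{l_0}\le C$. So the right-hand side is at most $C$.

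\emph{Small values.} We have $(f\one_G)_I\le\min(f_I,M^{|I|}/L)$ and $r\ge2p$. Hence
\[
M^{(p/r-1)|I|}\|(f\one_G)_I\|_r\le L^{-(1-p/r)}\le r^{-d/2}.
\]
By \eqref{lr} and \eqref{rho}, the variable $R_l=r_l^{-d/2}W_l(f\one_G)$ satisfies $\|R_l\|_{r_l}\le C_0$, with $C_0$ independent of $l$ and $f$. Consequently
\[
E\sup_lR_l\le eC_0+\sum_lER_l\one_{\{R_l>eC_0\}}\le eC_0\Big(1+\sum_le^{-r_l}\Big)\le C .
\]
This proves the first assertion.

If $b<s$, take instead $L=1$ and $r=2\max(p,s)$. Then $B$ is empty and \eqref{high} is unchanged. By \eqref{lr},
\[
\sum_lEW_l(f\one_G)^r\le C\sum_l\rho^{dr}+C\sum_I\int f_I^r\sum_lM^{(p-r)|I|}\one_{\{f_I\le M^{|I|}\}}\,d\mu^I .
\]
The first sum is finite by \eqref{rho}, and each integral is at most $C\int f_I^p\,d\mu^I$. Thus $W_l(f)\to0$ a.s.
\end{proof}

Finally we need the functional LIL in finite dimensions. Write $S_n(\varphi)=\sum_{i=1}^n\varphi(X_i)$.

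\begin{lemma}\label{strassen}
Let $b=s$, and let $\varphi_1,\dots,\varphi_D$ be bounded and centered. Then a.s.\ the functions $t\mapsto(2n\log\log n)^{-1/2}(S_{\lfloor nt\rfloor}(\varphi_j))_{j\le D}$ form a relatively compact sequence in the supremum norm. Its limit points are the functions $t\mapsto(\langle\varphi_j,\int_0^tv(x)dx\rangle)_{j\le D}$ with $v$ in the unit ball of $L^2([0,1],\cH)$.
\end{lemma}

\begin{proof}
We use a special case of the invariance principle of Dedecker and Merlev\`ede \cite{deme}. On a suitable probability space, the partial sums of a bounded, centered, stationary $\R^D$-valued sequence with summable strong mixing coefficients differ a.s.\ by $o(\sqrt{n\log\log n})$ from those of i.i.d.\ centered Gaussian vectors with the same long-run covariance matrix. Here this matrix is $\Sigma=(\Gamma(\varphi_i,\varphi_j))_{i,j}$.

Strassen's theorem \cite{stra} now gives relative compactness, with the limit points $t\mapsto\Sigma^{1/2}\int_0^ty(x)dx$, where $\int_0^1|y|^2\le1$. The operator $R:\cH\to\R^D$, $Rv=(\langle\varphi_j,v\rangle)_j$, satisfies $RR^*=\Sigma$. By its polar decomposition, the two descriptions of the limit set agree.
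\end{proof}

\section{Proofs of the theorems}

The central step is the following proposition. Its bound involves only the norm of $h$ under the product measure, which will allow us to approximate $h$ by kernels of finite rank. Coupling of blocks was applied to $U$-statistics before, for instance in \cite{gir1}. The random colouring in Step 3 is a standard decoupling device; see \cite{pegi} for decoupling in general.

\begin{proposition}\label{prop}
Let $h$ be a degenerate kernel of order $m$ with uniform $p$-moments, and assume \eqref{mix}. If $b=s$, then
\[
E\limsup_{n\to\infty}\frac{\max_{t\le n}|Q_t(h)|}{(n\log\log n)^{m/2}}\le C\|h\|_{p}.
\]
If $b<s$, then $\max_{t\le n}|Q_t(h)|=o(n^{m\gamma})$ a.s.
\end{proposition}

\begin{proof}
For large $l$ and $n_{l-1}<n\le n_l$, we have $N\le Cn^\gamma$ and $r_l\le C\log\log n$. So it suffices to consider $N^{-m}\max_{t\le n_l}|Q_t(h)|$, divided by $r_l^{m/2}$ if $b=s$.

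\emph{Step 1: Coupling.} Cut $[n_l]$ into consecutive blocks of length $q$, the last one possibly shorter. The type of an index is the number of its block modulo $m+1$. Now $m!\,Q_t(h)$ is a sum over the tuples $\bi=(i_1,\dots,i_m)$ of distinct indices with $\max\bi\le t$. We split it according to the types of $i_1,\dots,i_m$. There are $(m+1)^m$ type vectors, so we may fix one. From now on, all tuples have these types.

At least one type does not occur in the vector. Choose one such type and delete its blocks. What remains consists of at most $2K$ intervals, which we call stretches. A stretch has length at most $mq$ and contains at most one block of each type. Successive stretches are separated by $q$ indices.

By repeated use of Berbee's coupling lemma \cite{berb}, on an enlarged probability space there are variables $Y_i$ with the following properties. Their restrictions to the stretches are independent. Each restriction has the law of the corresponding part of $(X_i)$, and differs from it with probability at most $\beta(q)$. We carry this out for every level. By \eqref{dyad}, $\sum_lK\beta(q)<\infty$. Hence a.s., for all large $l$, we may replace $X$ by $Y$.

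A tuple $\bi$ defines a partition $\pi(\bi)$ of $[m]$, in which $j$ and $j'$ belong to the same part if $i_j$ and $i_{j'}$ lie in the same stretch. For $A\in\pi(\bi)$, let $E_A$ denote integration over the variables of the stretch containing $\bi_A$. Then
\[
h(Y_\bi)=\sum_{\cA\subset\pi(\bi)}\xi^\cA_\bi,\qquad\xi_\bi^\cA=\prod_{A\in\cA}E_A\prod_{B\in\pi(\bi)\setminus\cA}(1-E_B)\,h(Y_\bi).
\]
By degeneracy, $E_Ah(Y_\bi)=0$ if $|A|=1$. So we may fix a partition $\pi$ and a set $\cA\subset\pi$ containing no singleton, and study
\[
T_t=\sum_{\pi(\bi)=\pi,\ \max\bi\le t}\xi_\bi^\cA,\qquad T^*_l=N^{-m}\max_{t\le n_l}|T_t| .
\]
Put $\cB=\pi\setminus\cA$. Then $|\cB|+2|\cA|\le m$, with equality exactly when $\cA$ consists of pairs and $\cB$ of singletons.

\emph{Step 2: The case $|\cB|+2|\cA|<m$.} The variable $\xi_\bi^\cA$ depends only on the stretches containing $\bi_B$, $B\in\cB$, and it is centered with respect to each of them. Thus $E\xi^\cA_\bi\xi^\cA_{\bi'}=0$ unless $\bi$ and $\bi'$ give the same set of $|\cB|$ stretches.

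If they do, we divide the $2m$ coordinates of $(\bi,\bi')$ into groups. For each common stretch, the $\cB$-part of $\bi$ and the $\cB$-part of $\bi'$ that lie in it together form one group. Each $\cA$-part of $\bi$, and each $\cA$-part of $\bi'$, forms a group by itself. This partition $\cG$ has $|\cB|+2|\cA|\le m-1$ groups. Every group has at least two elements, and its indices lie in a single stretch.

Applying $E_A$ or $E_B$ amounts to taking the coordinates concerned from a new independent copy of the process. Hence $E\xi^\cA_\bi\xi^\cA_{\bi'}$ is a signed sum of at most $4^m$ expectations, and Lemma \ref{cov} applies to each of them with the partition $\cG$. We sum the resulting bound over the stretch of a group $G$ and over its indices in that stretch. By Lemma \ref{count}, this gives a factor of at most
\[
2K\cdot Cl\,q^{|G|-b/s}=Cl\,q^{|G|}K^{1-1/s}=Cl\,q^{|G|}M^2 .
\]
The number of possible partitions $\cG$ is bounded, so
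\[
\sum_{\pi(\bi)=\pi(\bi')=\pi}\big|E\xi_\bi^\cA\xi^\cA_{\bi'}\big|\le C[h]_p^2\,l^mq^{2m}M^{2(m-1)}=C[h]_p^2\,l^mN^{2m}M^{-2}.
\]
Next we use dyadic chaining, as in \cite{dewe}. Each interval $[t]\subset[n_l]$ is a disjoint union of dyadic intervals of different lengths, and at most $Cl$ lengths occur. For a given length, the second moments of the increments of $T$ over the dyadic intervals add up to at most the last sum. Therefore
\[
E(T_l^*)^2\le C[h]_p^2\,l^{m+2}M^{-2}.
\]
This is summable in $l$, and so $T_l^*\to0$ a.s.

\emph{Step 3: The case $|\cB|+2|\cA|=m$.} Let $\cA$ consist of $u$ pairs and $\cB$ of $d=m-2u$ singletons. For $k=(k_1,\dots,k_u)\in\N^u$ and $z\in S^d$, put
\[
g_k(z)=\int h(y,z)\,(P_{k_1}\otimes\dots\otimes P_{k_u})(dy).
\]
For $u=0$ this is $h$ itself. The function $g_k$ does not depend on $l$, and its $\mu$-integral in each variable vanishes almost everywhere. By degeneracy, each $P_{k_j}$ may be replaced by $\nu_{k_j}$. H\"older's inequality with respect to $\bigotimes_j|\nu_{k_j}|$ then yields
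\begin{equation}\label{gk}
\|g_k\|_p\le C[h]_p\prod_{j=1}^u\beta^{1-1/p}(k_j)\le C[h]_p\prod_{j=1}^uk_j^{-b/s-b/p}.
\end{equation}
If the two indices of the $j$-th pair of $\bi$ are at distance $k_j$, then $\xi_\bi^\cA$ is the value of $g_k$ at the remaining $d$ variables.

Colour the stretches independently and uniformly with the parts of $\pi$. Call $\bi$ compatible with the colouring if, for every $A\in\pi$, the indices $\bi_A$ lie in one stretch and this stretch has colour $A$. A compatible tuple has $\pi(\bi)=\pi$. A tuple with $\pi(\bi)=\pi$ is compatible with probability $|\pi|^{-|\pi|}$. So $T_t$ equals $|\pi|^{|\pi|}$ times the average, over all colourings, of the sum over compatible tuples.

For a fixed colouring, the compatible tuples with $\max\bi\le t$ form a Cartesian product over the parts of $\pi$. The index of a singleton ranges over the blocks of its prescribed type in the stretches of its colour. These blocks lie in different stretches, so they form a $d$-array at level $l$. Hence the sum over compatible tuples equals
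\[
\sum_{k\in[mq]^u}\ \prod_{j=1}^uc_j(k_j,t)\cdot N^dZ_t(g_k),
\]
where $c_j(k_j,t)\le2n_l$ counts the admissible positions of the $j$-th pair at distance $k_j$. Let $W_l$ be the average of $Z^*$ over the colourings. Since $n_l/N^2\le q^{b/s-1}$, we obtain
\begin{equation}\label{princ}
T_l^*\le Cq^{(b/s-1)u}\sum_{k\in[mq]^u}W_l(g_k).
\end{equation}

If $u=0$, this reads $T_l^*\le CW_l(h)$. By Lemma \ref{levels}, $E\sup_lr_l^{-m/2}T_l^*\le C\|h\|_p$, and $T^*_l\to0$ a.s.\ if $b<s$.

If $u\ge1$ and $b=s$, then \eqref{princ}, \eqref{gk} and Lemma \ref{levels} give
\[
E\sup_lr_l^{-d/2}T_l^*\le C\sum_{k\in\N^u}\|g_k\|_p<\infty .
\]
For $d=0$ the lemma is not needed, because $W_l(g_k)=|g_k|$. As $d<m$, it follows that $r_l^{-m/2}T_l^*\to0$ a.s.

If $u\ge1$ and $b<s$, choose $0<\eta<\min(b/p,1-b/s)$. By \eqref{princ}, \eqref{lp} and \eqref{gk},
\[
ET_l^*\le C[h]_p\Big(q^{b/s-1}\sum_{k=1}^{mq}k^{-b/s-\eta}\Big)^u\le C[h]_p\,q^{-\eta}.
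\]
Thus $T_l^*\to0$ a.s.

In summary, only the terms with $u=0$ in Step 3 can contribute to the upper limit, and only if $b=s$. Their contribution has expectation at most $C\|h\|_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}]
As in the independent case \cite{dehl,argi}, we first consider kernels of finite rank,
\begin{equation}\label{rank}
g=\sum_{j=1}^D\lambda_j\varphi_j^{\otimes m},\qquad\varphi_j\text{ bounded and centered}.
\end{equation}
Let $\varphi$ be one of the $\varphi_j$. By Newton's identities, $m!\,Q_t(\varphi^{\otimes m})-S_t(\varphi)^m$ is a linear combination of products $S_t(\varphi)^a\prod_iS_t(\varphi^{e_i})$ with $a\le m-2$, $e_i\ge2$ and $a+\sum e_i=m$. By Lemma \ref{strassen}, such a product is a.s.\ $O(n^{m/2}(\log\log n)^{a/2})$, uniformly in $t\le n$. Hence, uniformly in $t\in[0,1]$,
\[
\zeta_n^g(t)=\sum_{j=1}^D\lambda_j\Big(\frac{S_{\lfloor nt\rfloor}(\varphi_j)}{\sqrt{2n\log\log n}}\Big)^m+o(1)\quad\text{a.s.}
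\]
Since $\Lambda_g(v)=\sum_j\lambda_j\langle\varphi_j,v\rangle^m$, Lemma \ref{strassen} proves the theorem for $g$.

Linear combinations of indicators of rectangles are dense in $L^p(\mu^m)$. Centering in each variable and symmetrization are bounded operators on this space, and they fix $h$. By polarization, there are therefore kernels $g_j$ of the form \eqref{rank} with $\|h-g_j\|_p\le2^{-j}$. Each $h-g_j$ is degenerate and has uniform $p$-moments. By Proposition \ref{prop}, the variables
\[
\varepsilon_j=\limsup_{n\to\infty}\ \sup_{0\le t\le1}|\zeta_n^h(t)-\zeta_n^{g_j}(t)|
\]
have summable expectations, so $\varepsilon_j\to0$ a.s. Moreover, $\|v^*\|_{p/(p-1)}\le C\|v\|$ gives
\begin{equation}\label{unif}
\sup_{\|v\|\le1}|\Lambda_h(v)-\Lambda_{g_j}(v)|\le C2^{-j}.
\end{equation}
Thus $\cK(g_j)\to\cK(h)$ in the Hausdorff distance. It follows that a.s.\ $(\zeta_n^h)$ is totally bounded and that its set of limit points is the closure of $\cK(h)$.

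It remains to see that $\cK(h)$ is closed. The maps $v\mapsto\Lambda_{g_j}(\int_0^\cdot v(x)dx)$ are continuous from the unit ball of $L^2([0,1],\cH)$, with its weak topology, to $C[0,1]$. By \eqref{unif}, the same holds with $h$ in place of $g_j$. The ball is weakly compact, so $\cK(h)$ is compact. The last assertion of the theorem follows by taking $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
This is the case $b<s$ of Proposition \ref{prop}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo3}]
By Theorem \ref{theo1}, $U_n(h_j)=O((n^{-1}\log\log n)^{j/2})$ a.s. In \eqref{hoef}, the terms of order $j>d$ are therefore negligible, and those of order $j<d$ vanish a.s. Part (1) now follows from Theorem \ref{theo1} applied to $h_d$.

For $d=1$ we have $\Lambda_{h_1}(v)=\langle h_1,v\rangle$, so the limit set is $[-m\sigma,m\sigma]$. For $j\ge2$, Lemma \ref{cov} with a single group and Lemma \ref{count} give $EQ_n(h_j)^2=o(n^{2j-1})$, that is, $EU_n(h_j)^2=o(1/n)$. Hence
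\[
\Var(T_n)\sim\binom nm^2\frac{m^2\sigma^2}n,\qquad\log\log\Var(T_n)\sim\log\log n ,
\]
and part (2) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo4}]
Let $T$ be a random variable with values in $\{0,1,2,\dots\}$, and let $\psi\ge0$ be a function such that
\begin{equation}\label{tpsi}
ET<\infty,\qquad ET\psi(T)^p<\infty .
\end{equation}
At each time $a\in\Z$ a particle is born. It has a lifetime $T_a$ distributed as $T$, a symmetric sign $\varepsilon_a$ and a label $V_a$ uniform on $[0,1]$, all independent. It is alive at the times $a\le i<a+T_a$. Let $X_i$ be the sequence whose $j$-th entry, $j\ge0$, is $(\varepsilon_{i-j}\psi(T_{i-j}),V_{i-j})$ if $T_{i-j}>j$, and $(0,0)$ otherwise. This process is stationary, and a.s.\ only finitely many entries of $X_i$ are nonzero.

Outside an event of probability at most $ET\one_{\{T>k\}}$, the sequence $(X_i)_{i\ge k}$ agrees with the one built from the particles born after time $0$. Thus
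\begin{equation}\label{beta}
\beta(k)\le2ET\one_{\{T>k\}}.
\end{equation}
For sequences $x^r=((y^r_j,v^r_j))_{j\ge0}$ with finitely many nonzero entries, put
\[
h(x^1,\dots,x^m)=\sum_{j_1,\dots,j_m}y^1_{j_1}\cdots y^m_{j_m}\one_{\{v^1_{j_1},\dots,v^m_{j_m}\text{ distinct}\}},
\]
and put $h=0$ elsewhere.

Under a law in $\cP_m$, $|h|$ is bounded by a sum of nonnegative products over $m$-tuples of distinct particles. Colour the particles at random with $m$ colours, as in Step 3 above. The sum becomes $m^m$ times an average of products of $m$ independent factors. This shows that
\[
[h]_p\le m^m\Big\|\sum_{j\ge0}\psi(T_{-j})\one_{\{T_{-j}>j\}}\Big\|_p^m .
\]
By Rosenthal's inequality for nonnegative summands, the $p$-th power of the last norm is at most $C(ET\psi(T))^p+C\,ET\psi(T)^p$, which is finite by \eqref{tpsi}. Reversing all signs in one argument changes the sign of $h$, so $h$ is degenerate.

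Given the lifetimes and labels, $Q_n(h)$ is a multilinear polynomial of degree $m$ in finitely many signs. Every multilinear polynomial $R$ of degree at most $m$ in independent symmetric signs satisfies Bonami's inequality $ER^4\le9^m(ER^2)^2$; see \cite[Chapter 3]{pegi}. By the Paley--Zygmund inequality,
\begin{equation}\label{pz}
P\big(|R|\ge\tfrac12\|R\|_2\big)\ge c_m:=9^{-m}/2 .
\end{equation}
Note that $\|R\|_2$ is at least the modulus of each coefficient of $R$.

(1) Let $P(T=2^j)=c2^{-j}(a_{2^j}-a_{2^{j+1}})$ for $j\ge1$, with a small $c>0$ and the remaining mass at $0$. Then $ET<\infty$, and \eqref{beta} gives $\beta(k)\le2ca_k$. Since $\sum2^{js}a_{2^j}=\infty$, we have $ET^{s+1}=\infty$. This means that $T\notin L^s(T\,dP)$. By the duality of $L^s$ and $L^{p/2}$, there is a function $\psi$ satisfying \eqref{tpsi} and $ET^2\psi(T)^2=\infty$.

Let $Q_n^A$ be the statistic obtained by deleting all particles with lifetime greater than $A$. The corresponding process is of the same kind and is finitely dependent. Under its product measure, $h=\varphi^{\otimes m}$ almost everywhere, where $\varphi(x)=\sum_jy_j$. Also
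\[
\Gamma(\varphi,\varphi)=\sigma_A^2:=ET^2\psi(T)^2\one_{\{T\le A\}} ,
\]
and $\sigma_A\to\infty$ as $A\to\infty$. Put $e_n=(2n\log\log n)^{m/2}/m!$. By Theorem \ref{theo1}, $\limsup_nQ_n^A/e_n=\sigma_A^m$ a.s.

Let $A$ be so large that $\sigma_A>0$. Condition on all lifetimes and labels, and on the signs of the particles with lifetime at most $A$. This determines the first $n\ge3$ with $Q^A_n\ge\sigma_A^me_n/2$. For this $n$, $Q_n(h)$ is a polynomial in the remaining signs with constant term $Q_n^A$. By \eqref{pz},
\[
P\Big(\sup_{n\ge3}|Q_n(h)|/e_n\ge\sigma_A^m/4\Big)\ge c_m .
\]
Letting $A\to\infty$ proves (1).

(2) Let $P(T=2^j)=cj^{-2}2^{-j(b+1)}$ for $j\ge1$, with the remaining mass at $0$, and let $\psi(t)=t^{b/p}$. Then $ET^{b+1}<\infty$. This gives \eqref{tpsi} and, by \eqref{beta}, also \eqref{mix}.

Put $n=n(j)=\lceil j^22^{j(b+1)}\rceil$. The number of particles with lifetime $2^j$ born in $[1,n/2]$ converges in law to a Poisson variable with mean $c/2$. So for large $j$, with probability bounded away from zero, there are $m$ such particles. The coefficient of the product of their signs in $Q_n(h)$ is at least
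\[
\big(\psi(2^j)(2^j-m)\big)^m\ge c'(n/\log^2n)^{m\gamma},
\]
where $c'>0$ does not depend on $j$. By \eqref{pz}, the events $\{|Q_n(h)|\ge\frac12c'(n/\log^2n)^{m\gamma}\}$, $n=n(j)$, have probabilities bounded away from zero for large $j$. Hence with positive probability infinitely many of them occur.
\end{proof}

\end{document}
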